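# Universality of the Equilibrium Genetic Algorithm under a Problem-Independent Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibrium genetic algorithm (EGA) remembers one frequency per bit and no correlations. Juels asked whether sophisticated optimization needs a richer population. We prove that, up to polynomial factors and given a suitable redundant encoding, it does not.

For each string length and time bound, we construct one encoding under which the unmodified EGA matches every short deterministic program that uses only fitness comparisons. The encoding has no access to the fitness function, and each decoded bit is obtained by reading logarithmically many genome bits. The tournament size is fixed, and the sample must be polynomially large or the learning rate polynomially small. Randomized programs are also matched, given a random start near the center and a fitness that is not constant on a prescribed list of strings.

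In particular, under a graph-independent encoding the EGA approximates maximum cut within 0.878 on every simple graph. By contrast, no encoding makes hillclimbing universal. The polynomial overhead has a very large exponent.

**Key words:** genetic algorithm, estimation-of-distribution algorithm, encoding, black-box optimization, maximum cut

## 1 Introduction

The usual case for genetic algorithms (GAs) is that a population stores combinations of bits that work well together. The equilibrium genetic algorithm of Juels [9] stores none. After each round of selection, it replaces its population by the product distribution with the same bit frequencies. Its variants are now known as univariate estimation-of-distribution algorithms, and include population-based incremental learning [3].

Juels found that, with a redundant binary encoding, the EGA outperformed both a conventional GA and hillclimbing on jobshop instances. He left three questions open. Do sophisticated tasks require a richer population? Can the EGA be proved to do something non-trivial on a problem such as maximum cut? How does it compare with local search? His earlier experiments with Wattenberg [10] had shown that the outcome of such a comparison can depend on the encoding.

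Subsequent theory has mostly fixed the encoding to be the identity and studied particular fitness functions; see the survey [12], and [5, 13] for limitations of univariate models. Letting the encoding depend on the fitness function is uninformative, since the encoding can then contain the answer [14]. We study the case that faces the designer of an algorithm: the encoding may be chosen freely, but it is chosen before the fitness function is known.

In this setting we determine the power of the EGA up to polynomial factors. With tournament selection, the EGA learns about fitness only through comparisons. Our main result, Theorem 3, is a converse. Every circuit of size $N$ that makes fitness comparisons is simulated by the EGA on a genome of $O(N\log N)$ bits, in polynomially many evaluations. The EGA must start near the center and have polynomially small sampling noise. Randomized circuits also require that the fitness not be constant on a list of strings fixed in advance.

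The decoder does not run the circuit. Each decoded bit is given by a decision tree of depth $O(\log N)$, and one sample exercises at most one gate. The computation is carried out by the changing bit frequencies.

The theorem has four consequences.

- One encoding serves all short programs with a given time bound. These may include conventional GAs with tournament selection, subject to the condition above.
- Under a graph-independent encoding, the EGA approximates maximum cut within 0.878 on simple graphs.
- With roulette-wheel selection and integer fitness in a polynomial range $\{W+1,\dots,2W\}$, the simulated algorithm may use fitness values as well as comparisons.
- On a certain family of functions, the encoded EGA takes polynomial time, while hillclimbers and $(\mu+\lambda)$ GAs take exponential time under every encoding.

The closest earlier work is on Valiant's model of evolvability [16]. Feldman [7] showed that evolution in this model simulates correlational statistical query algorithms. Kanade [11] treated recombination, and P. Valiant [17] treated real-valued optimization. In those results the variation operator is a polynomial-time algorithm designed for the purpose. Here all operators are those of the EGA, and only a shallow encoding is designed.

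We borrow from [7] the idea of expressing a query with small weight and recording its answer in the genome. Storing information where the gradient nearly vanishes resembles the emulation of learning algorithms by gradient descent due to Abbe and Sandon [1]. Meyerson, Qiu and Miikkulainen [15] showed that expressive encodings let simple operators approximate any offspring distribution from suitable parents. Our theorem concerns a whole adaptive run from an uninformed start. Arora, Rabani and Vazirani [2] obtained computational universality from designed mating rules in an infinite population.

Section 2 defines the EGA and gives two elementary facts about it. Section 3 constructs the encoding, and section 4 proves the simulation theorem. We derive the consequences in section 5 and list open problems in section 6.

## 2 The EGA on an encoded problem

### 2.1 Description of the algorithm

We wish to maximize $f:\{0,1\}^n\to\mathbb R$. An *encoding* is a map $D:\{0,1\}^L\to\{0,1\}^n$. We call $x\in\{0,1\}^L$ a *genome* and give it fitness $f(D(x))$.

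The state of the EGA is an *equilibrium point* $\mathbf w\in[0,1]^L$. A sample from $\mathbf w$ has independent bits, and bit $i$ equals 1 with probability $w_i$. We call $w_i$ the *marginal* of that bit. Fix an integer $r\ge2$. A *selected genome* is the fittest of $r$ independent samples, with ties broken uniformly.

The algorithm has parameters $M\ge1$ and $\delta\in(0,1]$. One iteration draws $M$ independent selected genomes, computes their average $\bar v$, and sets

$$\mathbf w\leftarrow\mathbf w+\delta(\bar v-\mathbf w).$$

The stochastic EGA of [9] is the case $r=2$, $\delta=1$. Its limit $M=\infty$ is the deterministic EGA, and the point-push EGA is the case $M=1$. An iteration counts as $\delta$ units of *time*, so a unit of time costs $rM/\delta$ evaluations.

### 2.2 Selection on an equilibrium population

For $y\in\{0,1\}^n$, let $H^-(y)$ and $H^+(y)$ be the probabilities that a sample from $\mathbf w$ has fitness less than $f(y)$ and at most $f(y)$, respectively. The *score* of $y$ is

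$$\phi(y)=\int_0^1 r\big(H^-(y)+u(H^+(y)-H^-(y))\big)^{r-1}\,du .$$

The score depends on $\mathbf w$, lies in $[0,r]$, and is a nondecreasing function of $f(y)$. A selected genome $v$ equals $x$ with probability $\Pr_{\mathbf w}[x]\,\phi(D(x))$. Hence the drift $G_i(\mathbf w)=E[v_i]-w_i$ satisfies

$$G_i(\mathbf w)=w_i(1-w_i)\Big(E[\phi(D(x))\mid x_i=1]-E[\phi(D(x))\mid x_i=0]\Big).\tag{1}$$

**Claim 1** *If $f(a)>f(b)$ and a sample decodes to $a$ with probability at least $p>0$, then $\phi(a)-\phi(b)\ge p^{r-1}$.*

**Proof.** Put $H=H^-(a)$ and $p'=H^+(a)-H\ge p$. Since $H^+(b)\le H$, we have $\phi(b)\le rH^{r-1}$. Also,

$$\phi(a)=\frac{(H+p')^r-H^r}{p'}\ge rH^{r-1}+(p')^{r-1}.\qquad\square$$

### 2.3 How closely does the EGA follow its drift?

**Lemma 2** *Let $T\ge1$ and $0<\eta<1$. If $M/\delta$ exceeds a suitable polynomial in $L$, $T$ and $1/\eta$, then there is a multiple $h\le1$ of $\delta$ for which, with probability at least $1-1/L$,*

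$$\|\mathbf w(t+h)-\mathbf w(t)-hG(\mathbf w(t))\|_\infty\le h\eta\tag{2}$$

*at every multiple $t\le T$ of $h$.*

**Proof.** The quantity $E[v_i]$ is the expectation of a $[0,1]$-valued function of $rL$ independent bits. So $G$ is Lipschitz in the maximum norm, with constant at most $3rL$.

Put $h_0=\eta/(6rL)$, and group the iterations into runs of $\ell=\max(1,\lfloor h_0/\delta\rfloor)$. Then $h=\ell\delta\ge h_0/2$. If $\ell>1$, each marginal moves by at most $h_0$ within a group. In either case, the drift at every iteration of a group is within $\eta/2$ of the drift at its first iteration.

The remaining error in each coordinate is $h$ times the average of $\ell M\ge h_0M/(2\delta)$ martingale differences bounded by 1. By Azuma's inequality, this average exceeds $\eta/2$ in absolute value with probability at most $2\exp(-\ell M\eta^2/8)$. Take a union bound over the $L$ coordinates and at most $2T/h_0+1$ groups. $\square$

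## 3 The simulating encoding

### 3.1 Comparison circuits

A *comparison circuit* $A$ is a sequence of gates, each producing one bit. A gate is one of the following:

- the constant 0;
- a fair coin;
- the NAND of two earlier gates;
- a *comparison gate*, which reads strings $a,b\in\{0,1\}^n$ from earlier gates and returns 1 exactly when $f(a)>f(b)$.

A list of $n$ gates is designated as the output. We write $A(f,\omega)$ for the output when the coins take the values $\omega$.

We also fix *anchors* $z_0,z_1,\dots,z_N\in\{0,1\}^n$, with repetitions allowed. Here $N\ge n$ is a power of two that exceeds the number of gates. We append constant gates so that there are exactly $N$ gates; thus gate $N$ is not an output gate. Throughout, $N$ is sufficiently large in terms of $r$, and implied constants depend only on $r$.

### 3.2 Description of the encoding

Set

$$\gamma=N^{-r-2},\qquad \epsilon=\frac{\gamma}{N^2},\qquad \lambda=\epsilon^{2r},\qquad \beta=\frac{\lambda}{N^2},$$

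$$\tau=\frac{N}{\beta\gamma},\qquad T=(N+2)\tau,\qquad \rho=\frac1{N^4\tau},\qquad \eta=\rho^2 .$$

We shall often use $\rho T\le2/N^3$ and $\rho=o(\lambda)$. Let $K$ be the least power of two with $(2/3)^{K-1}\le\rho^3$. Then $K=O(\log N)$.

The genome has four parts.

- There are *anchor bits* $g_1,\dots,g_N$.
- Each gate $s$ has a *clock block* $C_s$ and a *value block* $V_s$, each of $K$ bits. Their individual bits are $C_{s,i}$ and $V_{s,i}$.
- Each gate $s$ has two *coin bits* $c_s,c'_s$.
- There are $O(\log N)$ disjoint triples of further bits. The parity of a triple is called a *die*.

For a block $B$, let $[B]$ be the AND of its bits. Put $[C_0]=1$.

We describe $D$ as a randomized procedure. Its random bits are the dice, so $D$ is in fact a deterministic function of the genome. The probabilities below are those obtained when the dice are fair. Since $N$, $K$, $1/\beta$ and $1/\epsilon$ are powers of two, $O(\log N)$ dice suffice.

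The procedure draws $s,j\in\{1,\dots,N\}$, $i\in\{1,\dots,K\}$ and a bit $d$, uniformly and independently. It uses the following subroutine, whose argument $P$ is a bit.

> REWARD($P$): Let $e=g_j$ if $P=1$, and $e=d$ otherwise. Output $z_j$ if $e=1$, and $z_0$ otherwise.

It then executes one of eight cases, chosen uniformly.

1. REWARD(0).
2. REWARD(1).
3. REWARD($[C_s]$).
4. REWARD($[V_s]$).
5. REWARD($c_s=c'_s$).
6. With probability $\beta$, REWARD($[C_{s-1}]\wedge C_{s,i}$).
7. With probability $\epsilon$, execute the step for gate $s$, described below.
8. With probability $\epsilon$, output the string of bits $[V_u]$, where $u$ runs through the output gates.

In cases 6–8, the remaining probability goes to REWARD(0).

Suppose that $s$ is not a comparison gate. Let $P_s$ be 0 for a constant gate, $c_s$ for a coin gate, and the NAND of $[V_u]$ and $[V_{u'}]$ for a NAND gate with inputs $u,u'$. The step for $s$ is

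$$\text{REWARD}\big([C_s]\wedge(V_{s,i}=P_s)\big).$$

If $s$ is a comparison gate, form strings $\tilde a,\tilde b$ by reading $[V_u]$ for each input gate $u$. Let $e=V_{s,i}$ if $[C_s]=1$, and $e=d$ otherwise. Output $\tilde a$ if $e=1$, and $\tilde b$ otherwise.

To find one bit of $D(x)$, it suffices to read the dice, at most three blocks, and at most three more bits. Each decoded bit is therefore given by a decision tree of depth $O(\log N)$. Nothing in the construction refers to $f$.

## 4 The simulation theorem

### 4.1 Sketch of proof

Selection hardly acts on a bit inside a nearly unbiased parity, so the dice stay fair. Each anchor bit moves toward the fitter of its two anchors. After that, REWARD(1) has a higher expected score than REWARD(0), and the encoding can favor any condition it chooses without knowing $f$.

Case 5 favors agreement of two coin bits. This is the two-bit version of the function $MAX_{0s1s}$ from [9], and its symmetry breaking supplies a random bit.

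Case 6 turns the clocks on slowly and in order. Clock $s$ drives both gate $s$ and clock $s+1$, but drives the gate much faster. Each gate therefore finishes before the next one begins.

The main danger is that reading a stored value also exerts selection on it. A stored 0 is safe because a single bit almost never changes the AND of its block. A stored 1 is safe because cases 3 and 4 favor it more strongly than all its readers can oppose it.

**Theorem 3** *For every $r\ge2$ there is a constant $c$ with the following property. Let $D$ be the encoding built from a comparison circuit $A$ and anchors $z_0,\dots,z_N$. Let $f$ be any function that is not constant on the anchors. Run the EGA on $f\circ D$ with $M/\delta\ge N^c$, from a uniformly random point of $[\frac12-\rho,\frac12+\rho]^L$.*

*The initial point determines uniformly distributed coin values $\omega$. With probability $1-O(1/N)$, the EGA samples a genome that decodes to $A(f,\omega)$ within time $N^c$.*

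*If $A$ has no coin gates, any initial point of this cube will do. In that case the anchors can be chosen, independently of $f$, so that the conclusion holds for all $f$.*

With $M/\delta=\Theta(N^c)$, the number of evaluations is polynomial in $N$.

### 4.2 Proof of theorem: the pressure on each bit

By Lemma 2, we may assume that (2) holds. From now on, all times are multiples of $h$ in $[0,T]$. The *speed* of a quantity is its change in one step divided by $h$. We write $\int_{t'}^t a$ for the sum of $h\,a(u)$ over times $u\in[t',t)$.

Suppose that all marginals in the triples are within $2\rho$ of $\frac12$. Changing one bit of a triple changes the law of its die by at most $(4\rho)^2$ in total variation. By (1) and (2), these marginals then have speed $O(\eta)$. Since $\eta T=o(\rho)$, they remain within $2\rho$ of $\frac12$ throughout. Each die consequently has bias $O(\rho^3)$, and the joint law of the dice is within $o(\eta)$ of uniform.

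For every other bit, define its *pressure* $\Pi$ to be the difference of expectations in (1), computed with the current score function $\phi$ but with fair dice. Its marginal $w$ satisfies

$$\big|\text{speed of }w-w(1-w)\Pi\big|\le2\eta.\tag{3}$$

Write $w(\cdot)$ for the marginal of a named bit, and $q(B)=\Pr[[B]=1]$ for a block. Define

$$A_j=\phi(z_j)-\phi(z_0),\qquad \Gamma=\frac1N\sum_{j=1}^N\big(w(g_j)-\tfrac12\big)A_j,\qquad \kappa=\frac{\Gamma}{8N}.$$

Note that $|\kappa|=O(1/N)$. Finally, put

$$\Delta_s=\begin{cases}E[\phi(\tilde a)-\phi(\tilde b)]&\text{if $s$ is a comparison gate},\\ \Gamma\,(2\Pr[P_s=1]-1)&\text{otherwise.}\end{cases}$$

**Lemma 4** *For a bit in a block, let $R$ be the product of the other $K-1$ marginals of that block. The pressures are*

$$\Pi(g_j)=\pi A_j/N\quad\text{for some }\pi\in[\tfrac18,1],\tag{4}$$

$$\Pi(c_s)=\kappa\,(2w(c'_s)-1)+O(\epsilon\,q(C_s)),\tag{5}$$

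$$\Pi(C_{s,i})=R\,(\kappa+O(\epsilon))+\frac{\beta\kappa}{K}\,q(C_{s-1}),\tag{6}$$

$$\Pi(V_{s,i})=R\,(\kappa+O(\epsilon))+\frac{\epsilon\Delta_s}{8NK}\,q(C_s).\tag{7}$$

*Equation (5) also holds with $c_s$ and $c'_s$ exchanged.*

**Proof.** The argument of REWARD never depends on $j$, $d$ or the anchor bits. Changing that argument from 0 to 1 therefore raises the expected score by exactly $\Gamma$.

Let $\pi$ be the probability that REWARD is called with argument 1. Case 2 gives $\pi\ge\frac18$, and (4) follows.

Case 5 gives the first term of (5). The only other use of a coin bit is in case 7, where it matters only if $[C_s]=1$.

A bit of a block $B$ changes $[B]$ with probability $R$. Through case 3 or 4, this contributes $R\kappa$. All other uses of $[B]$ lie in branches of total probability $O(\epsilon)$, and contribute $R\cdot O(\epsilon)$.

The bit $C_{s,i}$ is also read on its own in case 6, in a branch of probability $\beta/(8NK)$. The bit $V_{s,i}$ is read on its own in case 7, in a branch of probability $\epsilon/(8NK)$. Neither branch reads the AND of the block containing that bit. These branches give the last terms of (6) and (7). $\square$

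Call a block *low* if all its marginals are at most $\frac23$. In a low block, $R\le\rho^3$ and $q(B)\le\rho^3$.

**Claim 5** *Consider a set of bits whose marginals are at least $\frac25$ at time $t'$. Suppose that from then on, as long as all these marginals are at least $\frac13$, each of the bits has pressure at least $a(t)$, where $0\le a(t)\le1$. Then for all $t\ge t'$, each marginal satisfies*

$$w(t)\ge w(t')-2\eta T,\qquad 1-w(t)\le\exp\Big(-\frac13\int_{t'}^t a\Big)+2\eta T .$$

**Proof.** By (3), a marginal loses at most $2\eta h$ in a step. Since $2\eta T=o(1)$, induction shows that all the marginals stay above $\frac13$, and gives the first inequality. Equation (3) then yields

$$1-w(t+h)\le\big(1-ha(t)/3\big)\big(1-w(t)\big)+2\eta h,$$

which gives the second. $\square$

### 4.3 Proof of theorem: anchors and coins

Let $t_*$ be the first time that is at least $N/\gamma$.

**Lemma 6** *At all times $\kappa\ge-\rho$, and $\kappa\ge\gamma$ from time $N^{r+1}$ on. Up to time $t_*$, all marginals in blocks are $\frac12+O(1/N)$.*

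**Proof.** If $f(z_j)=f(z_0)$, then $A_j=0$. Otherwise $A_j$ has a fixed sign. By case 1, each anchor is decoded with probability at least $1/(32N)$, so Claim 1 gives $|A_j|\ge(32N)^{1-r}$.

For such a $j$, apply Claim 5 to $g_j$ if $A_j>0$, and to its complement if $A_j<0$. By (4), we may take $a=(32N)^{1-r}/(8N)$. The favored value of $g_j$ therefore always has probability at least $\frac12-2\rho$, and has probability at least $\frac34$ from time $N^{r+1}$ on.

It follows that $\Gamma\ge-2r\rho$, and hence $\kappa\ge-\rho$. By hypothesis, at least one such $j$ exists. From time $N^{r+1}$ on, we thus have

$$\kappa\ge\frac{(32N)^{1-r}}{32N^2}\ge\gamma .$$

While all blocks are low, (6) and (7) bound their speeds by $O(\epsilon)$. The last assertion follows because $\epsilon t_*=O(1/N)$. $\square$

Since $\gamma=N^2\epsilon$, *the first terms of (6) and (7) are nonnegative from time $t_*$ on.*

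Let $m_s=w(c_s)+w(c'_s)-1$. Define $\omega_s$ to be 1 if $m_s(0)>0$, and 0 otherwise. These are independent fair bits. With probability $1-O(1/N)$, we have $|m_s(0)|\ge\rho/N^2$ for every coin gate $s$, and we assume this below. The randomness of the initial point is used nowhere else.

**Lemma 7** *For every coin gate $s$, we have $\Pr[c_s=\omega_s]\ge\frac34$ from time $t_*$ on.*

**Proof.** We treat $\omega_s=1$; the other case is the same with signs reversed. Write $m=m_s$, $u=2w(c_s)-1$ and $u'=2w(c'_s)-1$, so that $m=(u+u')/2$. By (3) and (5), the speed of $m$ is

$$\frac\kappa2\,m\,(1-uu')+O\big(\eta+\epsilon\,q(C_s)\big),\qquad\text{where }1-m^2\le1-uu'\le2 .$$

Up to time $t_*$ the clock is low, so the error term is $O(\eta)$.

Because $\kappa\ge-\rho$, up to time $N^{r+1}+1$ we have

$$m(t)\ge m(0)(1-\rho t)-O(\eta t)\ge\frac{\rho}{2N^2}.$$

After that $\kappa\ge\gamma$, and the speed is at least $\gamma m/10$ as long as $m\le\frac78$ and $t\le t_*$. Thus $m$ reaches $\frac78$ within a further time $O(\gamma^{-1}\log N)$, which is before $t_*$.

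From then on, the speed is positive whenever $m\in[\frac34,\frac78]$, since $\epsilon=o(\gamma)$. One step changes $m$ by $O(1/N)$. Hence $m$ stays at least $\frac34$, and $w(c_s)\ge m\ge\frac34$. $\square$

### 4.4 Proof of theorem: clocks and gates

Let $t_s$ be the first time at which $C_s$ is not low. By Lemma 6, $t_s>t_*$.

**Lemma 8** *For every $s$, we have $t_s\le(N+1)\tau$.*

**Proof.** We show by induction on $s$ that all marginals of $C_s$ are $1-o(1/K)$ from time $t_*+s\tau$ on. In particular, $q(C_s)\ge\frac12$ at those times. Recall that $q(C_0)=1$.

By (6), Claim 5 applies to $C_s$ from time $t_*$, with $a=\beta\gamma\,q(C_{s-1})/K$. For $t\ge t_*+s\tau$, the induction hypothesis gives

$$\int_{t_*}^t a\ge\frac{(\tau-1)\beta\gamma}{2K}\ge\frac N{3K}.$$

Each marginal is therefore within $e^{-N/(9K)}+2\eta T=o(1/K)$ of 1. The lemma follows since $t_*+1\le\tau$. $\square$

Let $v_s$ be the value of gate $s$ when the circuit runs on $f$ with coins $\omega$. Call gate $s$ *settled* at a given time if $\Pr[[V_s]\ne v_s]\le\rho/N$.

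**Lemma 9** *For $1\le s\le N$, gates $1,\dots,s-1$ are settled at all times from $t_s$ on.*

**Proof.** The statement is vacuous for $s=1$. Assume it for some $s<N$.

While $C_{s+1}$ is low, (6) bounds the speed of its marginals by $\beta q(C_s)+O(\eta)$. They are $\frac12+O(1/N)$ at time $t_*$, and one of them exceeds $\frac23$ at time $t_{s+1}$. Hence

$$\int_{t_*}^{t_{s+1}}q(C_s)\ge\frac1{7\beta}.$$

Times before $t_s$ contribute at most $\rho^3T=o(1)$ to this sum. Therefore

$$t_s<t_{s+1}\qquad\text{and}\qquad\int_{t_s}^{t_{s+1}}q(C_s)\ge\frac1{8\beta}.\tag{8}$$

It remains to show that gate $s$ is settled from $t_{s+1}$ on.

From time $t_s$ on, a sample has the correct values of all earlier gates with probability at least $1-\rho$. If $s$ is not a comparison gate, this fact and Lemma 7 give $\Pr[P_s=v_s]\ge\frac34$. If $s$ is a comparison gate with true inputs $a,b$, then

$$\big|\Delta_s-(\phi(a)-\phi(b))\big|\le2r\rho.\tag{9}$$

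**Case 1: $v_s=0$.** Suppose that $V_s$ has been low so far. The first term of (7) is then $O(\rho^3)$. Before $t_s$, the second term is also $O(\rho^3)$.

From $t_s$ on, we have $\Delta_s\le2r\rho$. For a comparison gate, this follows from (9) and $f(a)\le f(b)$. For any other gate, $\Delta_s\le0$.

The marginals of $V_s$ thus rise by at most $O(\rho T)=o(1)$ after $t_*$. The block stays low throughout, and $\Pr[[V_s]=1]\le\rho^3\le\rho/N$.

**Case 2: $v_s=1$.** Between $t_*$ and $t_s$, the pressure (7) is at least $-O(\rho^3)$. All marginals of $V_s$ are therefore at least $\frac25$ at time $t_s$. Consider any time from $t_s$ on at which they are all at least $\frac13$.

If $s$ is not a comparison gate, then $\Delta_s\ge\Gamma/2\ge\gamma$. If it is a comparison gate, its step outputs $\tilde a$ with probability at least $\frac13$, independently of the earlier value blocks. A sample then decodes to $a$ with probability at least

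$$\frac{\epsilon}{8N}\cdot\frac{1-\rho}{3}-\eta\ge\frac{\epsilon}{32N}.$$

Claim 1 and (9) give $\Delta_s\ge\frac12\big(\epsilon/(32N)\big)^{r-1}$.

In both situations, $\epsilon\Delta_s/(8NK)\ge\epsilon^{2r}=\lambda$. So Claim 5 applies to $V_s$ from time $t_s$, with $a=\lambda q(C_s)$. By (8), for $t\ge t_{s+1}$ each marginal of $V_s$ satisfies

$$1-w(t)\le e^{-\lambda/(24\beta)}+2\eta T=e^{-N^2/24}+2\eta T\le3\eta T.$$

A union bound gives $\Pr[[V_s]=0]\le3K\eta T\le\rho/N$. $\square$

**Proof of Theorem 3.** By Lemmas 8 and 9, all output gates are settled throughout $[(N+1)\tau,T]$. At each time in this interval, case 8 makes a sample decode to $A(f,\omega)$ with probability at least $\epsilon/16$.

The interval contains at least $\tau-1$ times. Consider the first sample drawn at each. The probability that all these samples miss, while each has conditional success probability at least $\epsilon/16$, is at most $(1-\epsilon/16)^{\tau-1}=O(1/N)$. Adding the failure probabilities of (2) and of the bound on $|m_s(0)|$ proves the first assertion.

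Suppose now that $A$ has no coins. Run it with every comparison answered 0. Let $z_0$ be its output, and let the other anchors be the strings it compares, enlarging $N$ by a constant factor if necessary.

If $f$ is not constant on these anchors, the first assertion applies. If $f$ is constant on them, every answer 0 was correct, and the true output is $z_0$. The analysis of the dice did not use the hypothesis on $f$. So by case 1, a sample decodes to $z_0$ with probability at least $1/32$ at every time, and the conclusion again holds. $\square$

**Remark.** For the deterministic EGA, (2) holds without error. The same proof shows that, at the end, its population gives the circuit's output probability at least $\epsilon/16$.

## 5 Consequences

### 5.1 One encoding for all algorithms

A *comparison program* is a Turing machine that receives $n$, may toss fair coins, may ask whether $f(a)>f(b)$, and outputs a string in $\{0,1\}^n$.

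**Theorem 10** *Fix $r\ge2$. Given $n$, a bound $Q\ge n$ and a list $Z$ of at most $Q$ strings, one can construct in time polynomial in $Q$ a single encoding whose decoded bits have decision trees of depth $O(\log Q)$, with the following property.*

*Let $B$ be a comparison program with a description of at most $\log_2Q$ bits and running time at most $Q$. Assume that $B$ is deterministic or that $f$ is not constant on $Z$. Run the EGA as in Theorem 3, with $M/\delta$ a sufficiently large polynomial in $Q$. It can be coupled with $B$ so that, with probability $1-O(1/Q)$, it evaluates a string at least as fit as the output of $B$ within polynomially many evaluations.*

**Proof.** There are fewer than $2Q$ such descriptions. Run all of them for $Q$ steps, using $0^n$ for a missing or invalid output. Compare the outputs and return a fittest one. The standard conversion of machines into circuits turns this procedure into a comparison circuit of size polynomial in $Q$.

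As anchors, take $Z$ together with all strings compared by this circuit when every coin and comparison returns 0. If $f$ is not constant on the anchors, apply Theorem 3.

Otherwise $B$ is deterministic, and all its comparisons return 0. Its output is then an anchor, and has the same fitness as $z_0$. The EGA evaluates $z_0$, as at the end of the proof of Theorem 3. $\square$

Every fixed program meets the bound on description length once $Q$ is large. This includes any efficient implementation of a GA with tournament selection, whatever its crossover and mutation operators. Subject to the condition on $Z$, the correlations in its population give it at most a polynomial advantage over the encoded EGA.

### 5.2 The maximum cut problem

Identify a string with a set $S$ of vertices, and let $f(S)$ count the edges leaving $S$. Goemans and Williamson [8] gave a randomized polynomial-time algorithm that, given the graph, returns a cut of expected size at least $0.8785$ times the maximum.

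**Theorem 11** *For each fixed $r\ge2$ there is an encoding, depending otherwise only on $n$, whose decoded bits have decision trees of depth $O(\log n)$ and for which the following holds. On every simple unweighted graph with $n$ vertices, the EGA run as in Theorem 3 finds a cut of at least $0.878$ times the maximum size, in polynomially many evaluations and with probability $1-O(1/n)$.*

**Proof.** A simple graph can be recovered from comparisons of cuts. This observation is due to Cohen-Addad et al. [4]; we include an argument.

Fix a vertex $v$ of degree $d$. Call a set $S$ not containing $v$ *light* if $f(S\cup\{v\})>f(S)$. Equivalently, $S$ contains fewer than $d/2$ neighbors of $v$. If the empty set is not light, then $v$ is isolated.

Otherwise, add the other vertices one at a time until we find a light set $S$ and a vertex $u$ such that $S\cup\{u\}$ is not light. Then $u$ is a neighbor, and $S$ contains exactly $\lceil d/2\rceil-1$ neighbors. A vertex $y\notin S\cup\{v\}$ is a neighbor exactly when $S\cup\{y\}$ is not light. A vertex $y\in S$ is a neighbor exactly when $(S\cup\{u\})\setminus\{y\}$ is light.

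Let the circuit recover the graph, run the algorithm of [8] independently $n$ times, and return the best cut. Each run reaches the ratio $0.878$ with probability bounded away from zero. Use the empty set and the singletons as anchors. If the graph has an edge, $f$ is not constant on them and Theorem 3 applies. If it has none, every cut is optimal. $\square$

### 5.3 Roulette-wheel selection

Suppose that $f$ takes values in $\{W+1,\dots,2W\}$. Under roulette-wheel selection, a genome is selected with probability proportional to $\Pr_{\mathbf w}[x]\,f(D(x))$. Rejection sampling produces such a genome in at most two expected evaluations.

**Theorem 12** *Let $A$ be a circuit of size at most $Q$, where $Q\ge n$, that may toss coins and ask for values of $f$. Fix $W$ and a list of at most $Q$ anchors. There is an encoding, independent of $f$, whose decoded bits have decision trees of depth $O(\log(QW))$ and for which the following holds.*

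*Let $f$ take values in $\{W+1,\dots,2W\}$ and not be constant on the anchors. Run the roulette-wheel EGA with initialization and parameters as in Theorem 3, for a suitable $N$ polynomial in $Q$ and $W$. It can be coupled with $A$ so that, with probability $1-O(1/Q)$, it evaluates a string at least as fit as the output of $A$ within polynomially many evaluations.*

**Proof.** We first extend Theorem 3 to *sum gates*. Such a gate reads two equally long lists of at most $N$ strings and tests whether $\sum_j f(a_j)>\sum_j f(b_j)$. Pad both lists to length $N$ with $0^n$. In the step for the gate, the decoder uses the $j$th string of each list. Choose the parameters for $r=2$, and take $N\ge2W$.

Equation (1) now holds with $\phi(y)=f(y)/E[f(D(x))]\in[0,2]$. The drift is

$$G_i=\frac{E[x_if(D(x))]}{E[f(D(x))]}-w_i .$$

Its Lipschitz constant is at most $4L+1$, so Lemma 2 still holds.

Claim 1 was used twice, and each use has a replacement. In Lemma 6, anchors of unequal fitness now differ in score by at least $1/(2W)\ge1/(32N)$. In Lemma 9, replace $\phi(a)-\phi(b)$ by the difference of the average scores of the two lists. This is at most 0 for a false gate, and at least $1/(2NW)\ge\epsilon/(32N)$ for a true one. The rest of the proof is unchanged.

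It remains to implement value queries with sum gates. Find an anchor $z$ with $f(z)\ne f(z_0)$. For each of the at most $W^2$ guesses $(p,p')$ for $(f(z_0),f(z))$, run a copy of $A$, using the same coins in all copies. Answer a query $a$ with a value $v\in\{W+1,\dots,2W\}$ satisfying

$$(p'-p)f(a)+(v-p')f(z_0)+(p-v)f(z)=0,$$

or arbitrarily if there is none. The coefficients are integers of magnitude at most $W$ and sum to zero, so two sum gates test this equation.

For the correct guess, the left side is $(p'-p)(f(a)-v)$, and every answer is correct. Return a fittest output among the copies. $\square$

### 5.4 The EGA and hillclimbing

One might suspect that a designed encoding makes every heuristic universal. We show that it does not. That elitism can have an exponential cost is known from the black-box models of Doerr and Lengler [6]. The simple example below allows unlimited memory, and so covers every encoding.

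An *elitist run* first evaluates a batch of strings chosen independently of $f$. It then chooses further strings in any adaptive way. If one of these is less fit than every string in the initial batch, the run learns only that fact. Otherwise it may learn the exact fitness.

This includes hillclimbing with any neighborhood and any encoding independent of $f$. It also includes $(\mu+\lambda)$ GAs, which keep the best $\mu$ among parents and offspring.

**Theorem 13** *For $n\ge10$ there is a family of functions on $\{0,1\}^n$ with the following properties. Under one encoding, the EGA finds the optimum of each function in polynomially many evaluations, with probability $1-O(1/n)$. On a uniformly random member of the family, $Q$ independent elitist runs of $Q$ evaluations each find the optimum with probability at most $2Q^2\,2^{-\lfloor n/2\rfloor}$.*

**Proof.** Let $m=\lfloor n/2\rfloor$. Write a string as a triple consisting of a number in $\{0,1,2,3\}$, a word of $m$ bits, and an integer held in the remaining bits. For hidden words $y,y'\in\{0,1\}^m$ and $1\le i\le m$, put

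$$f(0,0^m,i)=3+y_i,\qquad f(1,y,i)=1+y'_i,$$

$$f(1,y,0)=1,\qquad f(2,y',0)=5,\qquad f(3,0^m,0)=4 .$$

Let $f=3$ elsewhere. Then $m$ comparisons with $(0,0^m,0)$ reveal $y$, and $m$ comparisons with $(1,y,0)$ reveal $y'$ and hence the optimum. Theorem 3 applies with anchors $(0,0^m,0)$ and $(3,0^m,0)$.

Now consider one elitist run. Its initial batch contains a string of the form $(1,y,\cdot)$ with probability at most $Q2^{-m}$. If it contains none, all initial values are at least 3. Until the run evaluates the optimum, everything it learns is then independent of $y'$. It therefore evaluates the optimum with probability at most $Q2^{-m}$. A union bound over the runs completes the proof. $\square$

## 6 Concluding remarks and open problems

We have shown that a population without correlations can carry out any efficient deterministic comparison-based optimization, under a shallow encoding that is independent of the fitness function. The same holds for randomized optimization when the fitness is not constant on the anchors. Under these conditions, a superpolynomial advantage of a tournament-based GA over the EGA can be removed by changing the encoding and the EGA's parameters. The advantage of the EGA over hillclimbing in Theorem 13 cannot be removed in this way.

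These results concern computational power and do not yield a practical method. The encoding contains the wiring of a circuit, and for binary tournaments our time bound is of order $N^{32}$. We have proved nothing about the identity encoding or the tag encoding used for jobshop scheduling in [9].

Three questions remain. First, what is the smallest possible overhead? A lower bound valid for all encodings would measure the true cost of discarding correlations. Second, can the genome length be bounded in terms of the memory of the simulated algorithm, instead of its running time? Our construction writes each block only once. Third, does a simple generic encoding, with no circuit built into it, already let the EGA reach the ratio 0.878 for maximum cut?

## References

[1] E. Abbe and C. Sandon. On the universality of deep learning. In *Advances in Neural Information Processing Systems 33*, 2020.

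[2] S. Arora, Y. Rabani, and U. Vazirani. Simulating quadratic dynamical systems is PSPACE-complete. In *Proceedings of STOC*, 1994.

[3] S. Baluja. Population-based incremental learning. Technical Report CMU-CS-94-163, Carnegie Mellon University, 1994.

[4] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv preprint, 2025.

[5] B. Doerr and M. Krejca. Bivariate estimation-of-distribution algorithms can find an exponential number of optima. arXiv:2310.04042.

[6] C. Doerr and J. Lengler. Introducing elitist black-box models: When does elitist behavior weaken the performance of evolutionary algorithms? *Evolutionary Computation*, 25(4), 2017.

[7] V. Feldman. Evolvability from learning algorithms. In *Proceedings of STOC*, 2008.

[8] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

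[9] A. Juels. The equilibrium genetic algorithm. Manuscript, 1998.

[10] A. Juels and M. Wattenberg. Stochastic hillclimbing as a baseline method for evaluating genetic algorithms. In *Advances in Neural Information Processing Systems 8*, pages 430–436, 1996.

[11] V. Kanade. Evolution with recombination. In *Proceedings of FOCS*, 2011.

[12] M. Krejca and C. Witt. Theory of estimation-of-distribution algorithms. arXiv:1806.05392.

[13] P. K. Lehre and P. T. H. Nguyen. On the limitations of the univariate marginal distribution algorithm to deception and where bivariate EDAs might help. arXiv:1907.12438.

[14] G. Liepins and M. Vose. Representational issues in genetic optimization. *Journal of Experimental and Theoretical Artificial Intelligence*, 2, 1990.

[15] E. Meyerson, X. Qiu, and R. Miikkulainen. Simple genetic operators are universal approximators of probability distributions (and other advantages of expressive encodings). In *Proceedings of GECCO*, 2022.

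[16] L. Valiant. Evolvability. *Journal of the ACM*, 56(1), 2009.

[17] P. Valiant. Evolvability of real functions. *ACM Transactions on Computation Theory*, 6(3), 2014.
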